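# Column Based Matrix Reconstruction in One Pass: The Price of Determinism

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Every matrix $A\in\mathbb R^{m\times n}$ has a submatrix $C$ of $O(k/\epsilon)$ columns such that

$$\|A-CC^+A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2,$$

and $C$ can be found deterministically when all of $A$ is available. We determine how many columns a deterministic algorithm must keep when the columns arrive one at a time and a discarded column cannot be recovered. For fixed $\epsilon$ and $\mathrm{polylog}(n)\le k\le\sqrt n$, the answer is $\Theta(k\log^2 n)$. Randomized algorithms keep $O(k\log k)$ columns for every $n$, so randomness cannot be removed from one-pass column selection without cost. The lower bound holds even if the algorithm has unlimited time and knows the exact SVD of everything it has read. With room for only $O(k)$ columns, the approximation ratio can be exponential in $k$. The same arguments show that deterministic one-pass spectral sparsification of vectors in $\mathbb R^k$ takes $\Theta(k\epsilon^{-2}\log^2n)$ stored vectors. The upper bound is attained by a greedy rule that drops a column or doubles its weight. The lower bound comes from a game on subspaces.

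## 1. Introduction

The singular vectors of a data matrix give its best low-rank approximation, but they mix all of its columns. When the columns have a meaning, one prefers an approximation built from a few of them. The first algorithms with relative error guarantees sampled the columns at random [2, 3]. Çivril and Magdon-Ismail [1] pointed out that these analyses do not survive the removal of randomness, and proposed a deterministic alternative: compute the SVD, then find a sparse approximation of its leading part by columns of $A$. Their bound involved a coherence parameter, but later work showed that determinism costs nothing in the number of columns [4, 5].

These deterministic algorithms see the whole matrix before they discard any column. Sampling needs no such foresight, and works in one pass with memory independent of $n$ [6]. The first half of the plan in [1] can also be carried out in one pass, since Frequent Directions approximates the SVD deterministically with $O(k/\epsilon)$ vectors [7, 8]. This paper asks whether the second half, the choice of actual columns, can be carried out at the same time.

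### 1.1. Our Contributions

A *selector with budget $s$* reads the columns $a_1,\dots,a_n$ in order. After reading $a_t$ it names a set of *retained* indices
$$S_t\subseteq S_{t-1}\cup\{t\},\qquad |S_t|\le s,$$
where $S_0=\emptyset$. At the end it returns columns indexed by a subset of $S_n$. A deterministic selector may compute $S_t$ as an arbitrary function of $a_1,\dots,a_t$ and the parameters. Thus our lower bounds allow unlimited time and side information. Our algorithm needs neither.

**Theorem 1.1.** *Let $0<\epsilon\le1$.*

*(i) There is a deterministic polynomial time selector with budget $s=O(\epsilon^{-1}k\log^2n)$, storing $O(ms)$ numbers in all, which returns $O(k/\epsilon)$ columns $C$ such that*
$$\|A-CC^+A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2,\qquad \|A-CC^+A\|_2^2\le\frac{\epsilon}{k}\|A-A_k\|_F^2 .$$

*(ii) Let $\ln^{25}n\le k\le\sqrt n$. Every deterministic selector which always returns $O(k/\epsilon)$ columns satisfying the first inequality has budget $\Omega(k\log^2n)$.*

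Part (ii) is one point on a trade-off between budget and error.

**Theorem 1.2.** *There are absolute constants $\rho_0,\alpha>0$ with the following property. Let $\rho\ge\max\{\rho_0,20s/k\}$ be a power of two with $n\ge\rho^2k$ and $k\ge8\rho^{12}$, and put*
$$g=\exp\Big(\frac{\alpha}{\sqrt\rho}\min\Big\{\ln\frac nk,\ \frac k{\rho^{12}}\Big\}\Big).$$
*For every deterministic selector with budget $s$ there is an $A\in\mathbb R^{(k+n)\times n}$ of rank greater than $k$ such that every set $C$ of $c\ge1$ finally retained columns satisfies*
$$\|A-CC^+A\|_F^2\ \ge\ \Big(1+\frac{k}{200c}\,g\Big)\|A-A_k\|_F^2 .$$

For $c\ge2k$ the optimal offline excess error is of order $k/c$, so $g$ measures the additional loss. Three cases are worth noting.

- With $s=O(k)$, the ratio grows as a power of $n/k$ until it reaches $e^{\Omega(k)}$.
- With $s\le k^{14/13}$, the ratio is $\exp(\Omega(k^{1/26}))$ on long streams. A near-linear budget independent of $n$ therefore cannot give even a $\mathrm{poly}(k)$ approximation.
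- In the range of Theorem 1.1(ii), a constant ratio needs $s=\Omega(k\log^2n/(\log\log n)^2)$ even if all retained columns may be returned.

For spectral sparsification the bounds match in $\epsilon$ as well.

**Theorem 1.3.** *Let $0<\epsilon\le1/2$. There is a deterministic selector with budget $O(k\epsilon^{-2}\log^2n)$ which, for every $A\in\mathbb R^{k\times n}$, finds weights $w_j\ge0$ with*
$$(1-\epsilon)AA^T\preceq\sum_{j\in S_n}w_ja_ja_j^T\preceq(1+\epsilon)AA^T .$$
*If $(\epsilon^{-1}\ln n)^{25}\le k\le\sqrt n$, every such selector has budget $\Omega(k\epsilon^{-2}\log^2n)$.*

Some lower restriction on $k$ is necessary here, since $k(k+1)/2$ vectors always suffice by Carathéodory's theorem.

### 1.2. Comparison to Related Work

Offline, $\Theta(k/\epsilon)$ columns are necessary [2] and can be found deterministically [5]. Batson, Spielman and Srivastava [9] gave deterministic sparsifiers of size $O(k/\epsilon^2)$.

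In one pass and for fixed $\epsilon$, the randomized algorithm of Cohen, Musco and Musco [6] keeps $O(k\log k)$ columns. Randomized resparsification [10, 11] keeps $O(k\epsilon^{-2}\log k)$ vectors. The standard deterministic method is merge-and-reduce. Applied to [9], or to the column sketches of [12], it keeps $O(k\epsilon^{-2}\log^3n)$ columns. Our results show that one of these three logarithms can be removed and the other two cannot.

Ghashami and Phillips [8] showed that a natural attempt to make Frequent Directions keep original vectors fails. Theorem 1.2 applies to every such attempt. In the online model [13], where a chosen vector can never be discarded, even randomized algorithms pay a factor logarithmic in the condition number. Those lower bounds do not apply once discarding is allowed. We know of no earlier separation between deterministic and randomized selectors. The closest analogue concerns quantiles, where Cormode and Veselý [14] proved that the $\log n$ factor of Greenwald and Khanna [15] is necessary.

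Our algorithm combines the resparsification process of [10, 11], the sketch of [7], the trace exponential estimators of Wigderson and Xiao [16], and a barrier function in the style of [9, 17]. The new point is that the estimators tolerate a normalization which changes with the input. Our adversary steers the input towards directions that the summary underestimates, an idea familiar from [14] and from Hardt and Woodruff [18]. Here the work lies in compounding a small bias over $\log n$ scales within only $k$ dimensions.

### 1.3. Notation and Preliminaries

We write $A_k$ for the best rank-$k$ approximation of $A$, $A^+$ for the pseudo-inverse, and $\|\cdot\|_*$ for the sum of the singular values. For $N\succeq0$, $N^{-1/2}$ means $(N^+)^{1/2}$. The positive part of a symmetric matrix $F$ is $F_+$. The orthogonal projector onto a subspace $V$ is $P_V$, and the *leverage* of an index $j$ in $V$ is $\|P_Ve_j\|_2^2$. The vectors supported on a set $I$ form $\mathbb R^I$, and $\mathbf 1_I$ is the indicator vector of $I$.

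We use the Golden–Thompson inequality $\operatorname{tr}e^{F+F'}\le\operatorname{tr}(e^Fe^{F'})$ and the following two results.

**Theorem 1.4** ([17]). *Let $\|F\|_2\le1$, $\|F\|_F^2\le\ell$ with $\ell\ge1$, and $0<\delta<1$. A deterministic polynomial time algorithm finds a diagonal $D\succeq0$ with $O(\ell/\delta^2)$ nonzero entries such that $\|FDF^T-FF^T\|_2\le\delta$.*

**Theorem 1.5** (see [19, Chapter 5]). *Let $O$ be uniformly distributed on $SO(r)$, $r\ge3$, and let $f$ be $\Lambda$-Lipschitz in the Frobenius norm. Then for $z>0$,*
$$\Pr[f(O)\ge\mathbb Ef+z]\le\exp(-\Omega(rz^2/\Lambda^2)),$$
*with an absolute implied constant.*

## 2. One-Pass Sparse Approximation

We first approximate $AA^T$ by a nonnegative combination of few of the matrices $a_ja_j^T$. The parameters are a sketch size $\ell$ and an accuracy $0<\delta\le1$.

### 2.1. The Algorithm

The algorithm maintains a Frequent Directions sketch $M\succeq0$ of rank less than $\ell$, together with its accumulated shrinkage $\lambda$. Write $N=M+\lambda I$, and set
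$$T=8n^2,\qquad \beta=\frac{4\ln T}{\delta},\qquad \gamma=\frac{\delta}{8\log_2T},\qquad \theta=\frac{\gamma}{8\beta}.$$
Each retained index $j$ has a level $i_j\ge0$ and three weights,
$$w_j=2^{i_j},\qquad \underline w_j=(1-\gamma)^{i_j}w_j,\qquad \overline w_j=(1+\gamma)^{i_j}w_j .$$
Let $W=\sum_{j\in S}w_ja_ja_j^T$, and define $\underline W$ and $\overline W$ in the same way. Let $E=\underline W-2M$. Put $y=\operatorname{tr}\big(E(2\lambda I-E)^{-1}\big)$ if $\lambda>0$, and $y=0$ otherwise. Decisions are made greedily with respect to the potential
$$\Psi=\operatorname{tr}e^{\beta N^{-1/2}(\underline W-N)N^{-1/2}}+\operatorname{tr}e^{\beta N^{-1/2}(M-\overline W)N^{-1/2}}+e^{\beta(y-16\ell)}+\sum_{j\in S}w_j .$$
The first two terms control the spectral error. The third controls the retained mass outside the sketch, and the fourth controls the levels.

---

**Algorithm 1** DropOrDouble$(A,\ell,\delta)$

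1. $M\leftarrow0$, $\lambda\leftarrow0$, $S\leftarrow\emptyset$.
2. **for** $t=1,\dots,n$ **do**
3. &emsp; $M\leftarrow M+a_ta_t^T$. Let $\sigma$ be the $\ell$-th largest eigenvalue of $M$ (zero if the rank is below $\ell$).
4. &emsp; Subtract $\sigma$ from every nonzero eigenvalue of $M$, and set $\lambda\leftarrow\lambda+\sigma$.
5. &emsp; Add $t$ to $S$ with $i_t=0$.
6. &emsp; **while** some $j\in S$ has $\overline w_j\,a_j^TN^+a_j\le\theta$ **do**
7. &emsp;&emsp; Remove $j$ from $S$ or increase $i_j$ by one, whichever gives the smaller $\Psi$.
8. **return** $S$ and the weights $w_j$.

---

### 2.2. Implementation Details and Running Time Analysis

We work in exact real arithmetic and store $M$ in factored form. Let $s\ge\ell$ bound the number of retained columns. These columns and the range of $M$ span a subspace of dimension $O(s)$. On its orthogonal complement every matrix above acts as a scalar, so the complement contributes equally to both choices in line 7.

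An orthonormal basis of the subspace costs $O(ms^2)$ operations per arrival, and each decision then costs $O(s^3)$. We show below that no level exceeds $\log_2T$, so there are $O(n\log n)$ decisions. The total is $O(nms^2+ns^3\log n)$ operations on $O(ms)$ stored numbers.

For the same reason, the analysis may take all traces over the column space of $A$. We therefore assume $m\le n$ in the next subsection.

### 2.3. Performance Analysis

**Theorem 2.1.** *Algorithm 1 retains $O(\ell\delta^{-2}\log^2n)$ columns at all times. At the end,*
$$(1-\delta)N-\lambda I\preceq W\preceq(1+\delta)N,\qquad \operatorname{tr}(N^+W)=O(\ell). \tag{1}$$
*Moreover, for every $k<\ell$,*
$$M\preceq AA^T\preceq N,\qquad \lambda\le\frac{\|A-A_k\|_F^2}{\ell-k}. \tag{2}$$

Statement (2) is the usual analysis of Frequent Directions [7, 8]. Line 4 subtracts $\sigma\Pi$ from $M$, where $\Pi$ is a projector of rank $\ell$ whenever $\sigma>0$. Hence $0\preceq AA^T-M\preceq\lambda I$ and $\operatorname{tr}(AA^T-M)=\ell\lambda$. Splitting this trace between the top $k$ left singular vectors of $A$ and their complement gives $\ell\lambda\le k\lambda+\|A-A_k\|_F^2$.

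Each arrival increases $N$ by $a_ta_t^T+\sigma(I-\Pi)$. In particular, all columns read so far lie in the range of $N$. We prove the rest of the theorem by showing that $\Psi\le T$ throughout. This bound implies
$$\underline W\preceq(1+\delta/4)N,\qquad \overline W\succeq M-(\delta/4)N,\qquad y\le17\ell,\qquad i_j\le\log_2T. \tag{3}$$
Whenever $\underline W\preceq\frac32N$ we have $E\preceq\frac32\lambda I$, so $y$ is well defined.

**Lemma 2.2.** *If $\Psi\le T$, then lines 3–5 increase $\Psi$ by at most $2n+2$.*

*Proof.* Primes denote the new values. Let $F$ be either $\underline W-N$ or $M-\overline W$. In both cases the term $a_ta_t^T$ cancels and $F'\preceq F$. Put $\hat F=N^{-1/2}FN^{-1/2}$ and $K=N'^{-1/2}N^{1/2}$. Then $\|K\|_2\le1$, and
$$N'^{-1/2}F'N'^{-1/2}\preceq K\hat FK^T\preceq K\hat F_+K^T .$$
The ordered eigenvalues of the last matrix are at most those of $\hat F_+$. Since $\operatorname{tr}e^{\beta\hat F_+}\le\operatorname{tr}e^{\beta\hat F}+n$, each trace term grows by at most $n$.

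The fourth term grows by $1$. The third is unchanged if $\lambda'=0$, so suppose $\lambda'>0$. Write $\lambda y=\operatorname{tr}\phi_\lambda(E)$, where $\phi_\lambda(x)=\lambda x/(2\lambda-x)$ and $\phi_0=0$. For $x\le\frac32\lambda$, this function is nonincreasing in $\lambda$, and it is nondecreasing in $x$ with slope at most $8$. Thus $\operatorname{tr}\phi_{\lambda'}(E)\le\lambda y$.

Now $E'=E-a_ta_t^T+2\sigma\Pi$. Subtracting $a_ta_t^T$ lowers the eigenvalues. Adding $2\sigma\Pi$ raises them by $2\sigma\ell$ in total. They end at most $\frac32\lambda'$, because $\underline W'\preceq\frac54(N+a_ta_t^T)\preceq\frac54N'$. Therefore
$$(\lambda+\sigma)\,y'\le\lambda y+16\ell\sigma .$$
So $y'\le\max\{y,16\ell\}$, and the third term grows by at most $1$. ∎

**Lemma 2.3.** *If $\Psi\le T$, then line 7 does not increase $\Psi$.*

*Proof.* We show that no term increases on average over the two choices. This is clear for the fourth term. For the others we use the following inequality: if $0\le x\le\gamma$ and $z\le(1-\gamma)x$, then
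$$e^{-x}+e^z\le2e^{-\gamma x/2}\cosh x\le2e^{(x^2-\gamma x)/2}\le2. \tag{4}$$
For a unit vector $v$, Golden–Thompson gives
$$\operatorname{tr}e^{F+zvv^T}\le\operatorname{tr}e^F+(e^z-1)\,v^Te^Fv. \tag{5}$$
We may assume $a=a_j\ne0$. Let $v$ be the unit vector along $N^{-1/2}a$.

In the first term, removal adds $-xvv^T$ to the exponent, where $x=\beta\underline w_ja^TN^+a\le\gamma$. Doubling adds $(1-2\gamma)xvv^T$.

In the second term, doubling adds $-xvv^T$, where now $x=(1+2\gamma)\beta\overline w_ja^TN^+a\le\gamma$. Removal adds $zvv^T$ with $z=x/(1+2\gamma)\le(1-\gamma)x$. For both terms, (4) and (5) give the claim.

For the third term assume $\lambda>0$. Both choices leave $\underline W\preceq(\frac54+\theta)N\preceq\frac32N$. Let $G=(2N-\underline W)^{-1}$, so that $y=\operatorname{tr}(2\lambda G-I)$ and $G\preceq2N^{-1}\preceq(2/\lambda)I$. Then
$$q:=\underline w_j\,a^TGa\le2\theta\le\gamma/4,\qquad p:=2\lambda\underline w_j\,a^TG^2a\le4q\le8\theta .$$
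By the Sherman–Morrison formula, removal changes $\beta y$ by $-x$, where $x=\beta p/(1+q)\le\gamma$. Doubling changes it by at most
$$\frac{(1-2\gamma)\beta p}{1-q}\le(1-2\gamma)(1+\gamma)x\le(1-\gamma)x .$$
So (4) applies again. ∎

**Proof of Theorem 2.1:** Initially $\Psi\le2n+1$. By the two lemmas, $\Psi\le2n+1+n(2n+2)\le T$ at all times. Thus (3) holds, and the while loop terminates. The bound on the levels gives
$$\underline w_j\ge(1-\delta/8)w_j,\qquad w_j\ge(1-\delta/8)\overline w_j .$$
Together with (3), this proves the matrix inequalities in (1).

We next show $\operatorname{tr}(N^+\underline W)\le38\ell$. If $\lambda=0$, this follows from (3), since $N$ has rank less than $\ell$. Suppose $\lambda>0$. Then $E$ has at most $\ell$ negative eigenvalues, each contributing more than $-1$ to $y$. A positive eigenvalue $x$ contributes at least $x/(2\lambda)$. Hence $\operatorname{tr}E_+\le2\lambda(y+\ell)\le36\ell\lambda$, and
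$$\operatorname{tr}(N^{-1}\underline W)\le\operatorname{tr}E_+/\lambda+2\operatorname{tr}(N^{-1}M)\le38\ell .$$
Since $w_j\le\overline w_j\le2\underline w_j$, the trace bound in (1) follows. When the while loop ends, every retained $j$ has $\overline w_ja_j^TN^+a_j>\theta$. Therefore $|S|\le76\ell/\theta=O(\ell\delta^{-2}\log^2n)$. ∎

## 3. The Subspace Game

In this game an adversary holds a subspace $V\subseteq\mathbb R^{\{1,\dots,t\}}$, starting with $t=0$ and $V=\{0\}$. It has two moves.

- *Restrict:* replace $V$ by one of its subspaces.
- *Extend:* if $\dim V<k$, replace $V$ by $V\oplus\operatorname{span}(e_{t+1})$ and increase $t$. The selector then names its next set of at most $s$ retained indices.

The adversary wants all retained indices to have much less than average leverage. Section 4 shows that $V$ can be placed, to any accuracy, in the row space of a matrix with $k$ rows.

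Throughout this section, $\rho$ is a power of two exceeding a sufficiently large absolute constant. We put $\kappa=\kappa_0/\sqrt\rho$, where $\kappa_0>0$ is the small absolute constant of Lemma 3.3.### 3.1. The Strategy

Set $h=\log_2\rho$, $d=\rho^{10}$ and $p=d/\rho$. For $0\le i\le h$, let
$$r_i=2^{-i}\rho^2d,\qquad d_i=2^{-i}\rho(d+2p).$$
Note that $r_h=\rho d$, $d_h=d+2p$, and $\rho/2\le r_i/d_i\le\rho$.

The adversary works on blocks of indices. Each time the selector halves the number it retains from a block, the adversary halves the dimension of that block, keeping the half on which the survivors are weakest. This gains a factor $1-\kappa$ and frees dimensions for new blocks. The next lemma, proved in Section 3.2, describes $h$ such rounds.

**Lemma 3.1.** *Let $U_0$ be a Euclidean space of dimension $r_0$. Let $(u_j)_{j\in J_0}$ be at most $\rho^3d$ vectors in $U_0$ of norm at most $1$. Call $J_0\supseteq J_1\supseteq\dots\supseteq J_h$ a chain if $|J_i|\le r_i$ for $i\ge1$. One can assign to every chain subspaces*
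$$U_0\supseteq V_0\supseteq\dots\supseteq V_h\supseteq V_*,\qquad \dim V_i=d_i,\quad \dim V_*=d,$$
*so that $V_i$ depends only on $J_0,\dots,J_i$, and*
$$\|P_{V_*}u_j\|_2^2\le\rho^{-2-\kappa/2}\qquad\text{for all } j\in J_h .$$

Fix an integer $L\ge1$. The adversary partitions the indices into blocks. Each block $I$ carries a subspace $V_I\subseteq\mathbb R^I$, and the adversary holds
$$V=\bigoplus_I\big(V_I+\operatorname{span}(\mathbf 1_I)\big).$$
A block of level $l$ has $d\rho^{2l}$ indices, and is either *active* or *finished*. A finished block has $\dim V_I=d$ and at most $\rho d$ retained indices, each with leverage in $V_I$ at most
$$\omega_l=\rho^{-(2+\kappa/2)l}.$$
These properties persist as the selector discards indices. The adversary repeatedly applies the first rule below that is applicable.

1. **Stop** if there are at least $k/(8d)$ finished blocks of level $L$.
2. **Merge** $\rho^2$ finished blocks of one level $l<L$ into an active block $I$ of level $l+1$. Apply Lemma 3.1, taking $U_0$ to be the sum of their subspaces, $J_0$ their retained indices, and $u_j=P_{U_0}e_j/\sqrt{\omega_l}$. Set $V_I=V_0$. The block is now in stage $0$.
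3. **Advance** an active block in stage $i$ which has at most $r_{i+1}$ retained indices. These indices form $J_{i+1}$, and $V_I$ becomes $V_{i+1}$. If $i+1=h$, restrict $V_I$ further to $V_*$. By Lemma 3.1 the block is then finished.
4. **Create** a finished block $I$ of level $0$, with $V_I=\mathbb R^I$, by making $d$ extensions.

Rules 2 and 3 are restrictions. We must check that rule 4 is always legal.

### 3.2. Performance Analysis

**Theorem 3.2.** *Let $s\le\rho k/20$ and $k\ge8L\rho^{12}$. Against any selector with budget $s$, the strategy is legal and stops after $t\le k\rho^{2L}$ extensions. It then has at least $k/(8d)$ finished blocks of level $L$. In each of them the average leverage is $\rho^{-2L}$, while every retained index has leverage at most $\rho^{-2L}/g_L$, where $g_L=\rho^{\kappa L/2}$.*

We begin with a single halving. For a symmetric $q\times q$ matrix $F$, let $f(F)$ be the sum of its $q/2$ smallest eigenvalues.

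**Lemma 3.3.** *There is an absolute constant $\kappa_0>0$ for which the following holds. Let $q\ge\rho$ be a multiple of $4$, and let $r$ be even with $\rho/2\le r/q\le\rho$. Let $Y\in\mathbb R^{r\times q}$, let $P$ be an orthogonal projector of rank $r/2$, and let $O$ be uniform on $SO(r)$. Then*
$$\mathbb Ef(Y^TO^TPOY)\le\tfrac14(1-2\kappa)\|Y\|_F^2 .$$

*Proof.* We may assume that $\Sigma=Y^TY$ is diagonal with nonincreasing entries. Write $Y=Q\Sigma^{1/2}$ with $Q^TQ=I$, and put
$$H=Q^TO^T(2P-I)OQ,\qquad D=\Sigma^{1/2}H\Sigma^{1/2}.$$
Then $Y^TO^TPOY=(\Sigma+D)/2$, and $D$ has the same distribution as $-D$.

The seminorm $\nu(F)=\min_z\|F-zI\|_*$ is attained at a median eigenvalue, so $\nu(F)=\operatorname{tr}F-2f(F)$. By symmetry and the triangle inequality,
$$4\,\mathbb Ef\big(\tfrac12(\Sigma+D)\big)=\operatorname{tr}\Sigma-\mathbb E\nu(\Sigma+D)\le\operatorname{tr}\Sigma-\max\{\nu(\Sigma),\mathbb E\nu(D)\}.$$
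If the $(q/2)$-th diagonal entry of $\Sigma$ is at most $\operatorname{tr}\Sigma/(2q)$, then $\nu(\Sigma)\ge\frac12\operatorname{tr}\Sigma$ and we are done.

Otherwise let $D_{12}$ and $H_{12}$ be the submatrices with rows $1,\dots,q/4$ and columns $q/4+1,\dots,q/2$. They avoid the diagonal, so
$$\nu(D)\ge\|D_{12}\|_*\ge\frac{\operatorname{tr}\Sigma}{2q}\|H_{12}\|_* .$$
It remains to show $\mathbb E\|H_{12}\|_*=\Omega(q/\sqrt\rho)$.

The rows of $O^T(2P-I)O$ are unit vectors, and its diagonal entries have second moment $2/(r+2)$. By symmetry, each off-diagonal entry has second moment at least $1/(2r)$. Thus $\mathbb E\|H_{12}\|_F^2\ge q/(32\rho)$.

For a fixed unit vector $x$, the quantity $x^THx$ has mean zero and is $2$-Lipschitz in $O$. Apply Theorem 1.5 on a $\frac14$-net of the sphere with at most $9^q$ points. This gives $\|H\|_2\le K/\sqrt\rho$ except with probability $2^{-q}$, for an absolute constant $K$. We always have $\|H_{12}\|_F^2\le\min\{q,\|H\|_2\|H_{12}\|_*\}$, so
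$$\frac q{32\rho}\le\frac K{\sqrt\rho}\,\mathbb E\|H_{12}\|_*+q2^{-q}.$$
Since $q\ge\rho$ and $\rho$ is large, the claim follows. ∎

The selector chooses its survivors with knowledge of the subspace, whereas Lemma 3.3 concerns a random position. We overcome this by counting: the failure probabilities will be exponentially small in $d^2$, while the number of chains is only exponential in $d$.

**Proof of Lemma 3.1:** By a fixed rule, choose for each initial segment $J_1,\dots,J_i$ a subspace $U_i\subseteq U_{i-1}$ of dimension $r_i$ which contains $u_j$ for all $j\in J_i$.

Let $X_0$ be a uniformly random matrix with $d_0$ orthonormal columns in $U_0$. Define $X_{i+1}=X_iZ_i$, where the columns of $Z_i$ are orthonormal eigenvectors for the $d_{i+1}$ smallest eigenvalues of $X_i^TP_{U_{i+1}}X_i$, chosen as a measurable function of that matrix. Let $V_i$ be the range of $X_i$. We fix a chain and bound the probability that $X_0$ fails for it.

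*Invariance.* Let $O$ be a rotation of $U_i$, extended by the identity on $U_i^\perp$. It commutes with $P_{U_0},\dots,P_{U_i}$. Replacing $X_0$ by $OX_0$ therefore leaves $Z_0,\dots,Z_{i-1}$ unchanged, and replaces $X_i$ by $OX_i$. Hence $X_i$ has the same distribution as $OX_i$, where $O$ is an independent uniform rotation of $U_i$.

*The halving steps.* Put
$$x_i=\|P_{U_i}X_i\|_F^2,\qquad \bar x_i=d_0\,4^{-i}(1-\kappa)^i.$$
Then $x_0=\bar x_0$ and $x_{i+1}=f(X_i^TP_{U_{i+1}}X_i)$. Also $\bar x_i\ge d/(2\rho)$, since $(1-\kappa)^h\ge\frac12$.

Fix $X_i$ with $x_i\le\bar x_i$ and rotate it by $O$, which does not change $x_i$. Lemma 3.3, with $Y=P_{U_i}X_i$, gives $\mathbb Ex_{i+1}\le\bar x_{i+1}-\kappa\bar x_i/4$. Since $\|Y\|_2\le1$ and $|f(F)-f(F')|\le\sqrt{d_i}\,\|F-F'\|_F$, the quantity $x_{i+1}$ is $2\sqrt{d_i}$-Lipschitz in $O$. By Theorem 1.5,
$$\Pr[x_i\le\bar x_i,\ x_{i+1}>\bar x_{i+1}]\le\exp\big(-\Omega(r_i\kappa^2\bar x_i^2/d_i)\big)\le\exp\big(-\Omega(d^2/\rho^2)\big). \tag{6}$$

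*Individual vectors.* Let $R\subseteq U_h$ be spanned by the top $p$ left singular vectors of the matrix $(u_j)_{j\in J_h}$, or by all of its columns if its rank is smaller. Put $u_j'=u_j-P_Ru_j\in U_h$. The matrix $(u_j')_{j\in J_h}$ has spectral norm at most $\sqrt{r_h/p}=\rho$. Define $\zeta>0$ by
$$\zeta^2=\bar x_h/r_h=\rho^{-2}(1+2/\rho)(1-\kappa)^h\ge\tfrac12\rho^{-2}.$$
Call $j\in J_h$ *exceptional* if $\|X_h^Tu_j'\|_2>(1+1/\rho)\zeta$.

Fix $X_h$ with $x_h\le\bar x_h$ and rotate it by $O$. Each $\|X_h^TO^Tu_j'\|_2$ has second moment at most $\zeta^2$ and is $1$-Lipschitz in $O$. Integrating Theorem 1.5 gives $\mathbb E(\|X_h^TO^Tu_j'\|_2-\zeta)_+^2=O(1/r_h)$. Therefore
$$\Big(\sum_{j\in J_h}\big(\|X_h^TO^Tu_j'\|_2-\zeta\big)_+^2\Big)^{1/2}$$
has mean $O(1)$. It is $\rho$-Lipschitz, by the bound on the spectral norm. If more than $p$ indices are exceptional, its square is at least $p\zeta^2/\rho^2\ge d/(2\rho^5)$. By Theorem 1.5,
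$$\Pr[x_h\le\bar x_h,\ \text{more than $p$ indices are exceptional}]\le\exp\big(-\Omega(d^2/\rho^6)\big). \tag{7}$$

*All chains at once.* There are at most $(h+1)^{\rho^3d}$ chains, and $d^2/\rho^6=\rho^4d$. By (6) and (7), for large $\rho$ there is a single $X_0$ for which every chain has at most $p$ exceptional indices. Fix this $X_0$.

Since $\dim V_h=d+2p$, we can choose a $d$-dimensional $V_*\subseteq V_h$ orthogonal to $R$ and to all exceptional $u_j'$. For every $j\in J_h$,
$$\|P_{V_*}u_j\|_2^2=\|P_{V_*}u_j'\|_2^2\le(1+1/\rho)^2\zeta^2\le\rho^{-2}e^{4/\rho-\kappa h}\le\rho^{-2-\kappa/2}.\qquad∎$$

**Proof of Theorem 3.2:** Consider a moment when rule 4 is about to be applied. We bound the dimensions and indices used by each kind of block.

- An active block in stage $i$ has more than $r_{i+1}\ge\rho d$ retained indices, and uses at most $d_i+1\le5r_{i+1}/\rho$ dimensions. Active blocks therefore use at most $5s/\rho\le k/4$ dimensions. There are at most $s/(\rho d)$ of them, containing at most $k\rho^{2L}/20$ indices.
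- Each level $l<L$ has at most $\rho^2-1$ finished blocks. Together these use at most $2L\rho^2d\le k/4$ dimensions and $d(\rho^{2L}-1)$ indices.
- There are fewer than $k/(8d)$ finished blocks of level $L$. They use at most $k/4$ dimensions and $k\rho^{2L}/8$ indices.

Since $d\le k/8$, the next $d$ extensions are legal. After them, $t\le(\frac1{20}+\frac18+\frac18)k\rho^{2L}$. So rule 4 is applied only finitely often, and the strategy stops. The leverage bound is the property of finished blocks, as $\omega_L=\rho^{-2L}/g_L$. ∎

## 4. Deterministic Low-Rank Matrix Reconstruction

We first turn a play of the game into a stream. Each new vector is placed, at a much larger scale, in a direction that the adversary no longer needs.

**Lemma 4.1.** *Let $\xi>0$. In any play with at most $n$ extensions, one can choose a vector $b_t\in\mathbb R^k$ at the $t$-th extension, before the selector responds, with the following property. Let $B=(b_1,\dots,b_t)$. For every matrix $X$ with orthonormal columns in the current $V$, there is a $\Phi$ with*
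$$\|\Phi\|_F\le\xi,\qquad \|B^T\Phi-X\|_F\le\xi .$$

*Proof.* We maintain such a pair, with $X$ a basis of $V$ and both norms at most $t\xi/n$. At a restriction, multiply $X$ and $\Phi$ on the right by the same matrix with orthonormal columns. Neither norm increases. The same operation handles every other $X$ in the statement.

At an extension, $\Phi$ has fewer than $k$ columns, so some unit vector $z\in\mathbb R^k$ satisfies $\Phi^Tz=0$. Let $K=n(1+\|B\|_F)/\xi$ and $b_{t+1}=Kz$. Append the column $z/K$ to $\Phi$ and the column $e_{t+1}$ to $X$. The new row of $B^T\Phi$ is exactly $(0,\dots,0,1)$. The rest of the new column is $B^Tz/K$, whose norm is at most $\xi/n$. Finally, $\|z/K\|_2\le\xi/n$. ∎

Under the hypotheses of Theorem 1.2, take
$$L=\Big\lfloor\min\Big\{\frac{\ln(n/k)}{2\ln\rho},\ \frac k{8\rho^{12}}\Big\}\Big\rfloor\ge1 .$$
Then Theorem 3.2 applies, $t\le n$, and $g_L\ge g$ with $\alpha=\kappa_0/32$. The stream is completed by $n-t$ zero columns. As the selector is deterministic, the play defines one fixed input matrix.

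**Proof of Theorem 1.2:** Present the columns $a_j=\binom{b_j}{e_j}\in\mathbb R^{k+n}$ for $j\le t$. Their Gram matrix is $B^TB+I$, and $t\ge k\rho^2/8>k$. Hence $\|A-A_k\|_F^2=t-k$.

Let $X$ be an orthonormal basis of the sum of the spaces $V_I$ over the finished blocks of level $L$. It has between $k/8$ and $k$ columns. Its retained rows have squared norm at most $\omega=\rho^{-2L}/g_L$.

Let $J$ index the nonzero columns of $C$. Take $\Phi$ from Lemma 4.1 and put $\tilde X=B^T\Phi$, padding $X$ and $\tilde X$ with zeros to $n$ rows. Let $\tilde X_J$ be $\tilde X$ with the rows outside $J$ set to zero, and define
$$Y=\begin{pmatrix}\Phi\\-\tilde X_J\end{pmatrix},\qquad\text{so that}\qquad Y^TA=(\tilde X-\tilde X_J)^T .$$
In particular $Y^TC=0$. We have $c\omega\le k/(20\rho)$. For a sufficiently small $\xi$, fixed in advance,
$$\operatorname{tr}(Y^TAX)\ge\frac k8-c\omega-\xi\sqrt k\ge\frac k9,\qquad \|Y\|_F\le\sqrt{c\omega}+2\xi\le\frac{10}9\sqrt{c\omega}.$$
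Let $P$ be the projector onto the range of $Y$. Since $\operatorname{tr}(Y^TAX)\le\|Y\|_F\|PA\|_F$, we obtain $\|PA\|_F^2\ge k^2/(100c\omega)$.

The coordinate vectors $e_{k+j}$ with $j\le t$ and $j\notin J$ are orthogonal to the columns of both $C$ and $Y$. Each contributes a further $1$ to the squared error. Using $c^2\omega\le k^2/400$ and $1/\omega\ge tg/k$, we conclude that
$$\|A-CC^+A\|_F^2\ge t-c+\frac{k^2}{100c\omega}\ge t+\frac{k^2}{200c\omega}\ge t\Big(1+\frac{kg}{200c}\Big).\qquad∎ \tag{8}$$

**Proof of Theorem 1.1:** (i) Run Algorithm 1 with $\ell=k+\lceil2k/\epsilon\rceil$ and $\delta=1/4$. By (1), the matrix with columns $\sqrt{w_j/2}\,N^{-1/2}a_j$, $j\in S$, has spectral norm at most $1$ and squared Frobenius norm $O(\ell)$.

Apply Theorem 1.4 with accuracy $1/8$. It gives $O(\ell)$ columns $C$, and a nonnegative combination $W'$ of their outer products, with
$$W'\succeq W-\tfrac14N\succeq\tfrac12N-\lambda I.$$
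For a unit vector $x$ orthogonal to the columns of $C$, it follows that $x^TAA^Tx\le x^TNx\le2\lambda$. By (2) this is the spectral bound. The row spaces of $A_k$ and $A-A_k$ are orthogonal, so
$$\|A-CC^+A\|_F^2\le\|A-CC^+A_k\|_F^2\le\|A-A_k\|_F^2+k\|A-CC^+A\|_2^2,$$
which gives the Frobenius bound.

(ii) Suppose that $c\le Kk/\epsilon$ and $s\le\eta k\ln^2n$, for constants $K$ and $\eta\le1/40$. For large $n$, Theorem 1.2 applies with some $\rho\le40\eta\ln^2n$. It gives $\ln g\ge\alpha/(2\sqrt{40\eta})$. The assumed error bound forces $g\le200K$, which is false once $\eta$ is small enough in terms of $K$. ∎

**Proof of Theorem 1.3:** For the upper bound, run Algorithm 1 with $\ell=k+1$ and $\delta=\epsilon$. Then $\lambda=0$ and $N=AA^T$.

For the lower bound, suppose $s\le\eta k\epsilon^{-2}\ln^2n$ with $\eta\le1/40$. For large $n$ we can play the game with $\rho\le40\eta\epsilon^{-2}\ln^2n$, and then $\ln g_L\ge\alpha\epsilon/(2\sqrt{40\eta})$. Present the columns $a_j=b_j$.

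By Lemma 4.1, every unit vector of $V$ is within $\xi$ of the row space of $B$. The all-ones vector lies in $V$, so the sparsification inequality gives $\sum_{j\le t}w_j=O(n)$ for small $\xi$. Consequently, every unit vector $x\in V$ satisfies
$$\Big|\sum_jw_jx_j^2-1\Big|\le\epsilon':=\epsilon+O(n\xi).$$
Let $I$ be a finished block of level $L$. Apply this inequality to an orthonormal basis of $V_I$, and then to $\mathbf 1_I/\sqrt{|I|}$. We get
$$(1-\epsilon')d\le\sum_{j\in I}w_j\|P_{V_I}e_j\|_2^2\le\frac{\rho^{-2L}}{g_L}\sum_{j\in I}w_j\le\frac{(1+\epsilon')d}{g_L}.$$
For small $\xi$ this implies $\ln g_L\le3\epsilon$, which is false for small $\eta$. ∎

Finally, the lower bound is not an artifact of the selector model. An algorithm cannot avoid it by encoding the columns in some other way.

**Corollary 4.2.** *Let $m'\ge2n\log_2(n+1)$. The conclusion of Theorem 1.2 holds, for matrices with $k+n+m'$ rows, for the output of any deterministic one-pass algorithm which has $sm'$ bits of memory and prints the indices and entries of its chosen columns.*

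*Proof.* Let $\mathcal A$ be the family of matrices that the adversary produces against all possible sequences $(S_t)$. Such a sequence is determined by the time at which each index is discarded, so $|\mathcal A|\le(n+1)^n$.

Choose $v_1,\dots,v_n\in\{0,1\}^{m'}$ uniformly, and append $v_j/\sqrt{nm'}$ to column $j$ of every member of $\mathcal A$. This raises $\|A-A_k\|_F^2$ by at most $1$, so it remains at most $t$. The proof of (8) is unaffected, as its test vectors vanish on the new rows.

For a prefix $\pi$ of length $i$ of a member of $\mathcal A$, let $S(\pi)$ consist of the indices $j\le i$ that the algorithm prints on some member extending $\pi$. These sets obey the inclusion rule of a selector.

For fixed $\pi$, the memory state after $\pi$ and the vectors $v_{i+1},\dots,v_n$ determine $S(\pi)$ and every $v_j$ with $j\in S(\pi)$. Summing over memory states,
$$\Pr[\,|S(\pi)|>s\,]\le2^{sm'}\,2^{-(s+1)m'}=2^{-m'}.$$
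There are fewer than $2^{m'}$ prefixes. So for some choice of the $v_j$, the sets $S(\pi)$ form a selector with budget $s$, and (8) applies to it. ∎

## 5. Conclusion

Offline, deterministic column selection is as economical as sampling. In one pass it is not: for fixed accuracy it must keep $\Theta(k\log^2n)$ columns, even when the SVD of the data read so far is free.

Three questions remain. First, for small $\epsilon$ the reconstruction budget lies between $\Omega(k/\epsilon+k\log^2n)$ and $O(\epsilon^{-1}k\log^2n)$. Second, the exponents $25$ and $14/13$ have not been optimized, and the best budget that works for all $n$ is unknown. Third, our hard matrices have entries as large as $n^{O(n)}$. This does not affect the randomized algorithms or Algorithm 1 in exact arithmetic, but the lower bounds leave room for smaller budgets on inputs of short bit length.
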